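\documentclass[12pt,draftclsnofoot,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TV}{\mathbb{V}}
\newcommand{\hel}{\mathsf{H}}
\newcommand{\ao}{a_{\mathrm{odd}}}
\newcommand{\aev}{a_{\mathrm{even}}}

\begin{document}
\title{Keyless Covert Timing on Renewal Packet Channels:\\ A Two-Thirds Law for Log-Concave Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice relays $N$ packets of a renewal stream and may only delay them. A warden, Willie, sees her release times exactly. Her receiver, Bob, sees them only after a stable single-server queue. Earlier schemes for this channel rely on a secret codebook, and the keyless alternative has been to insert on the order of $\sqrt N$ packets. We show that timing alone carries more, even with no shared secret. We assume that the message is uniform, that Bob need not detect whether Alice transmits, and that the service density has bounded variation and an exponential moment, as in the $G/M/1$ queue. For every inter-arrival density with finite variance, a causal Alice can send on the order of $(\delta N)^{2/3}$ bits with error probability $\delta$, while Willie's advantage $\epsilon$ is arbitrarily small. We prove a matching converse for inter-arrival densities that are within constant factors of a log-concave density, a class that includes Poisson traffic and all finite Erlang mixtures. For these densities the keyless throughput is $\Theta(N^{2/3})$ bits for all fixed $\epsilon,\delta>0$ with $\epsilon+\delta<1$, and both $\epsilon$ and $\delta$ can vanish if and only if the message has $o(N^{2/3})$ bits.
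\end{abstract}

\section{Introduction}
Covert communication hides the fact that a message is being sent. On Gaussian and discrete memoryless channels it typically obeys a square root law: $n$ channel uses carry on the order of $\sqrt n$ bits \cite{bash,che,bloch,wang}. These results give the receiver some advantage over the warden. He either shares a secret key with the transmitter or has the better channel \cite{che,bloch}. Knowledge of a channel state can play the same role \cite{zivari}.

Soltani, Goeckel, Towsley, and Houmansadr studied covert communication on Poisson \cite{poisson} and renewal \cite{renewal,insertion} packet channels. Jack sends $N$ packets to Steve. Alice, who sits on the link, wants to reach Bob without alerting the warden Willie, who watches the packet times. If Alice and Bob share a secret codebook, she can use the timing channel of Anantharam and Verd\'u \cite{av} to send on the order of $N$ bits through a sufficiently fast queue. Mukherjee and Ulukus \cite{mu} also obtain positive rates with a key, for a warden behind a queue of his own. When no key is available, the authors of \cite{renewal,insertion} set timing aside and let Alice insert on the order of $\sqrt N$ packets. Insertion fails if Willie can authenticate packets.

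This leaves a natural case open: the packets are authenticated and there is no key. Bob then has no advantage at all. Willie knows the code, sees the channel input without noise, and can simulate Bob's observation. In particular he can decode, so Alice can only arrange that a uniform message looks like what he would decode from innocent traffic. She therefore needs a nearly uniform function of innocent traffic that can be recovered after the queue. This is a problem of agreeing on random bits without communication \cite{gk,wit,bm}, for which the classical results are negative. If the queue perturbed each inter-packet delay independently, with maximal correlation below one, Witsenhausen's theorem \cite{wit} would rule out agreement on even one unbiased bit with vanishing error.

We show that a queue behaves differently, and we determine the order of its keyless throughput. Throughout, the service density has bounded variation and an exponential moment. Theorem~\ref{thm:ach} shows that, for every inter-arrival density with finite variance, Alice can covertly send on the order of $(\delta N)^{2/3}$ bits with error probability $\delta$. For packets of bounded size, this exceeds the $\mathcal O(\sqrt N)$ bits carried by inserted packets. Theorem~\ref{thm:conv} shows that the exponent $2/3$ is optimal over all codes when the inter-arrival density is within constant factors of a log-concave one. That converse is strong: it holds whenever Willie's advantage $\epsilon$ and Bob's error $\delta$ satisfy $\epsilon+\delta<1$. It also matches the factor $\delta^{2/3}$ when $\epsilon\le\delta\le1/4$.

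The exponent has a simple origin. Fluctuations of the traffic accumulate, whereas the delays in a stable queue do not. A slowly varying weighted sum of $L$ consecutive inter-packet delays fluctuates by $\sqrt L$, and the queue changes it by only $1/\sqrt L$. After normalization, the $N/L$ such sums form a vector that the queue moves by a Euclidean distance of about $\sqrt{N/L^3}$. This is small once $L$ exceeds $N^{1/3}$, which leaves $N^{2/3}$ coordinates.

The construction combines this observation with three known ideas. The first is rounding whose error is proportional to Euclidean distance in every dimension. It is due to Kindler, O'Donnell, Rao, and Wigderson \cite{korw}, who built on Raz \cite{raz} and on correlated sampling \cite{kt,hol}. The second is sampling a cover conditioned on a hash value, which is standard in steganography \cite{hlv}. The third is the buffering phase of \cite{poisson,renewal}. We add a coupling that lets Alice follow Jack's stream with a backlog that is an arbitrarily small multiple of $\sqrt N$.

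The converse is the harder part. The closest result is that of Bogdanov and Mossel \cite{bm}, who bound agreement on independent noisy bits by hypercontractivity. That argument does not apply here, because packet times are strongly dependent and the channel has memory. We show instead that anything Bob can decode survives a local resampling of the release times. This forces the sets that carry different messages apart, and the Brunn--Minkowski inequality then limits their number.

Section~\ref{sec:model} gives the model, definitions, and metrics. Section~\ref{sec:prior} reviews the earlier results for renewal channels, and Section~\ref{sec:main} proves the new ones. Section~\ref{sec:disc} discusses them and Section~\ref{sec:concl} concludes.

\section{System Model, Definitions, and Metrics}\label{sec:model}

\subsection{System Model}
The model is Scenario~2 of \cite{renewal}, without the key and with a more general server.
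\begin{enumerate}
\item Jack's packets $0,1,\dots,N$ reach Alice at times $\tau_0=0$ and $\tau_i=A_1+\dots+A_i$. The $A_i$ are i.i.d.\ with probability density function (pdf) $p_0$ on $(0,\infty)$, mean $1/\lambda$, and variance $\sigma^2<\infty$.
\item Alice releases the packets at times $0=T_0\le T_1\le\dots\le T_N$, where $T_i\ge\tau_i$. She cannot insert, drop, or alter packets. Her releases up to time $t$ depend only on her message, her private randomness, and Jack's arrivals up to time $t$.
\item Willie observes the \emph{gaps} $X_i=T_i-T_{i-1}$, $1\le i\le N$, exactly.
\item Bob observes the departure times $Y=(Y_0,\dots,Y_N)$ of a first-in-first-out queue:
\begin{equation}
Y_i=\max\{T_i,Y_{i-1}\}+S_i .
\end{equation}
The service times $S_i$ are i.i.d.\ with mean $1/\mu<1/\lambda$. Their pdf $b$ has bounded variation on $\mathbb R$, and $\EE e^{sS_1}<\infty$ for some $s>0$. The time $Y_0$ has the equilibrium sojourn time distribution of the queue fed by Jack's traffic. The service times and $Y_0$ are independent of each other and of Alice's inputs.
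\item Willie knows $p_0$, $b$, and the code. Alice and Bob share no secret.
\end{enumerate}
For the converse only, we assume that there are a log-concave pdf $q$ and a constant $\kappa\ge1$ with
\begin{equation}\label{eq:lc}
\kappa^{-1}q(x)\le p_0(x)\le\kappa\, q(x)\qquad\text{for all }x.
\end{equation}

\subsection{Definitions}
Logarithms are natural. We write $\TV$ for total variation distance and $\hel^2(P,Q)=1-\int\sqrt{dP\,dQ}$. We use the standard facts that $\hel^2$ is subadditive over product measures and that $\TV^2\le1-(1-\hel^2)^2\le2\hel^2$.

\begin{definition}[Hypothesis Testing]
Under $H_0$, Alice forwards each packet on arrival. Under $H_1$, she encodes a message $J$ that is uniform on $\{1,\dots,M\}$ and independent of Jack's traffic. The laws of $X=(X_1,\dots,X_N)$ under the two hypotheses are $\PP_0$ and $\PP_1$.
\end{definition}

\begin{definition}[Covertness]
A code is $\epsilon$-covert if the false alarm and missed detection probabilities of every test satisfy $\PP_{FA}+\PP_{MD}\ge1-\epsilon$. Equivalently, $\TV(\PP_0,\PP_1)\le\epsilon$.
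\end{definition}

\begin{definition}[Reliability]
A code is $\delta$-reliable if Bob has a decoder $g$, with values in $\{1,\dots,M\}$, such that $g(Y)\ne J$ with probability at most $\delta$ under $H_1$.
\end{definition}

Bob is not asked to decide between $H_0$ and $H_1$, and $J$ is not kept secret from Willie. No keyless covert code can provide either property, since Willie can simulate Bob.

\subsection{Metrics}
An $(N,M,\epsilon,\delta)$-code is an $\epsilon$-covert and $\delta$-reliable code with $M$ messages. Let $M^*(N,\epsilon,\delta)$ be the supremum of the $M$ for which one exists. The keyless throughput is $\log M^*(N,\epsilon,\delta)$.

\section{Packet Insertion and Timing with a Key}\label{sec:prior}
We recall two results for comparison. Neither is used in our proofs. Both assume smoothness conditions on the scale family of $p_0$, listed in \cite[Lemma~1]{renewal}.

\begin{thm}[\cite{renewal,insertion}]
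If Willie cannot authenticate packets, Alice can covertly insert on the order of $\sqrt N$ packets without a key. If she inserts $\omega(\sqrt N)$ packets, Willie can detect her.
\end{thm}

\begin{thm}[\cite{renewal}]
Suppose that service is exponential and that $\log(\mu/\lambda)$ exceeds the relative entropy of $p_0$ with respect to the exponential pdf of rate $\lambda$. With a secret codebook, Alice can covertly and reliably send on the order of $N$ bits through packet timing.
\end{thm}

\section{Timing without a Key}\label{sec:main}

\subsection{General Renewal Model, Achievability}
We first quantify the effect of the queue on innocent traffic. Under $H_0$, the sojourn times $W_i=Y_i-T_i$ are stationary and satisfy $W_i=(W_{i-1}-X_i)^++S_i$. The following standard fact is proved in the Appendix.

\begin{lem}\label{lem:gamma}
Under $H_0$, the constant $\Gamma=\operatorname{Var}W_0+2\sum_{n\ge1}|\operatorname{Cov}(W_0,W_n)|$ is finite. Consequently, for real numbers $c_i$ with $\sum_ic_i=0$,
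\begin{equation}\label{eq:gamma}
\EE\Big(\sum_ic_iW_i\Big)^2\le\Gamma\sum_ic_i^2 .
\end{equation}
\end{lem}

Let $L=6l$ for a positive integer $l$. Define weights $\phi_0=0,\phi_1,\dots,\phi_L$ whose successive increments are $+1$ ($l$ times), $0$ ($l$ times), $-1$ ($2l$ times), $0$ ($l$ times), and $+1$ ($l$ times). Then
\begin{equation}\label{eq:phi}
\phi_L=0,\qquad\sum_i\phi_i=0,\qquad\|\phi\|_2^2\ge2l^3,\qquad\sum_i(\phi_{i+1}-\phi_i)^2=4l .
\end{equation}
For a block of gaps $x_1,\dots,x_L$, define its \emph{statistic} and its standardized duration by
\begin{equation}
Z(x)=\frac{\sum_i\phi_ix_i}{\sigma\|\phi\|_2},\qquad\Xi(x)=\frac{\sum_ix_i-L/\lambda}{\sigma\sqrt L}.
\end{equation}
Alice will put her message in the statistics and use the durations to keep pace with Jack. The next lemma, also proved in the Appendix, shows that the two choices barely interact.

\begin{lem}\label{lem:clt}
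If the gaps are i.i.d.\ with pdf $p_0$, then $(Z,\Xi)$ converges in total variation to a pair of independent standard normal variables as $l\to\infty$.
\end{lem}

The last ingredient is a rounding map of the kind constructed in \cite{korw}. Let $\vartheta(z)$ be the point of $[-\pi/4,\pi/4]$ nearest to $z$.

\begin{lem}\label{lem:round}
For all $m$ and $M$ there is a random map $f:\mathbb R^m\to\{1,\dots,M\}$ such that, for all $z,z'$,
\begin{align}
\PP(f(z)\ne f(z'))&\le2\|z-z'\|_2,\label{eq:near}\\
\PP(f(z)=f(z'))&\le\frac1M+\prod_{a=1}^m\cos\big(\vartheta(z_a)-\vartheta(z'_a)\big).\label{eq:far}
\end{align}
\end{lem}

\begin{proof}
Let $Q_z$ be the product law on $\{0,1\}^m$ whose $a$th coordinate equals $1$ with probability $\sin^2(\pi/4+\vartheta(z_a))$. Then $\sum_u\sqrt{Q_z(u)Q_{z'}(u)}$ equals the product in \eqref{eq:far}. Hence
\[
\TV(Q_z,Q_{z'})^2\le\sum_a\sin^2\big(\vartheta(z_a)-\vartheta(z'_a)\big)\le\|z-z'\|_2^2 .
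\]
Let $(U_n,\xi_n,J_n)_{n\ge1}$ be i.i.d.\ and uniform on $\{0,1\}^m\times[0,1]\times\{1,\dots,M\}$. Let $n(z)$ be the first $n$ with $\xi_n<Q_z(U_n)$. Since $\max_uQ_z(u)\ge2^{-m}$, almost surely $n(z)$ is finite for all $z$. Put $f(z)=J_{n(z)}$. Considering the first index accepted by $z$ or $z'$ gives
\[
\PP(n(z)=n(z'))=\frac{\sum_u\min\{Q_z(u),Q_{z'}(u)\}}{\sum_u\max\{Q_z(u),Q_{z'}(u)\}} .
\]
This ratio is at least $1-2\TV(Q_z,Q_{z'})$ and at most $\sum_u\sqrt{Q_z(u)Q_{z'}(u)}$. When the indices differ, the labels agree with probability $1/M$. Both bounds follow.
\end{proof}

\begin{thm}\label{thm:ach}
Consider the model of Section~\ref{sec:model} with any pdf $p_0$ of finite variance, and fix $\epsilon,\delta\in(0,1)$. For all sufficiently large $N$, an $(N,M,\epsilon,\delta)$-code exists for every $M$ with
\begin{equation}\label{eq:ach}
\log M\le\frac1{50}\Big(\frac{\sigma^2}{\Gamma}\Big)^{1/3}(\delta N)^{2/3}.
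\end{equation}
\end{thm}

\begin{proof}
\emph{(Achievability)}

\textbf{Construction:} Set
\[
l=\Big\lceil\Big(\frac{N\Gamma}{\sigma^2\delta^2}\Big)^{1/3}\Big\rceil,\qquad m=\Big\lfloor\frac N{12l}\Big\rfloor,\qquad n_0=N-mL\ge\frac N2,\qquad\psi=\frac{\min\{\epsilon,\delta\}}{20}.
\]
By \eqref{eq:ach}, $M\le e^{m/4}$ for large $N$. Divide the last $mL$ packets into $m$ blocks of length $L$. Let $\mathbf Z=(Z_1,\dots,Z_m)$ be the statistics of the released gaps in these blocks, and let $\mathbf Z'$ be the statistics of the corresponding inter-departure times. The public codebook is a realization $f$ of the map in Lemma~\ref{lem:round}, chosen below. Bob outputs $f(\mathbf Z')$. Alice works in two phases.

In the buffering phase, $i\le n_0$, she sets $X_i=\max\{A_i,A_i'\}$ with probability $\psi/\sqrt N$ and $X_i=A_i$ otherwise. These choices are independent, and the $A_i'$ are fresh samples from $p_0$. This rule is causal because $X_i\ge A_i$.

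For the transmission phase, she draws $\mathbf Z$ from its $H_0$ law conditioned on $f(\mathbf Z)=J$, omitting the conditioning if that event is null. Let $\bar A_a$ be the sum of Jack's gaps in block $a$, and let $\bar A_0$ be an independent sample with the same law. At the start of block $a$, she does the following.
\begin{enumerate}
\item She checks that all packets of block $a$ have arrived. If not, she declares a \emph{failure} and forwards every remaining packet as soon as she can.
\item She takes a maximal coupling between the $H_0$ law of a block duration and its conditional law given the statistic $Z_a$. She sets the first coordinate to $\bar A_{a-1}$ and samples the second, $\bar X_a$.
\item She draws the $L$ gaps of the block from their $H_0$ law conditioned on statistic $Z_a$ and duration $\bar X_a$.
\end{enumerate}

\textit{Analysis:} (\emph{Choice of the Codebook}) Work under $H_0$. An inter-departure time equals $X_i+W_i-W_{i-1}$. With indices counted from the start of block $a$, summation by parts gives
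\[
Z'_a-Z_a=\frac1{\sigma\|\phi\|_2}\sum_{i=0}^{L-1}(\phi_i-\phi_{i+1})W_i .
\]
The coefficients sum to zero. By \eqref{eq:gamma} and \eqref{eq:phi},
\[
\EE\|\mathbf Z'-\mathbf Z\|_2^2\le\frac{2m\Gamma}{\sigma^2l^2}\le\frac{\delta^2}6 .
\]
By \eqref{eq:near}, the average over $f$ of $\PP(f(\mathbf Z')\ne f(\mathbf Z))$ is at most $2\delta/\sqrt6<0.82\delta$.

Let $\tilde Z_1$ be an independent copy of $Z_1$, and let $G$ be standard normal. By Lemma~\ref{lem:clt} and the bound $\PP(|G|>\pi/4)>0.43$,
\[
\EE\cos\big(\vartheta(Z_1)-\vartheta(\tilde Z_1)\big)\to\big(\EE\cos\vartheta(G)\big)^2\le\big(1-0.43(1-2^{-1/2})\big)^2<0.77 .
\]
For fixed $f$, let $P_f(j)=\PP(f(\mathbf Z)=j)$, and let $v_f$ be the total variation distance from $P_f$ to the uniform law. Apply \eqref{eq:far} to two independent copies of $\mathbf Z$. With the Cauchy--Schwarz inequality, this gives for large $N$
\[
4\,\EE v_f^2\le M\,\EE\sum_jP_f(j)^2-1\le M\,(0.77)^m .
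\]
The right side tends to zero because $0.77<e^{-1/4}$. By Markov's inequality, we can fix $f$ so that
\begin{equation}\label{eq:goodf}
v_f=o(1),\qquad\PP\big(f(\mathbf Z')\ne f(\mathbf Z)\big)\le0.9\delta\quad\text{under }H_0 .
\end{equation}

Define an \emph{ideal experiment} in which $J$ has law $P_f$ and the check in step 1 is skipped. In it, $\mathbf Z$ has its $H_0$ law and $J=f(\mathbf Z)$. The variables $\bar A_0,\dots,\bar A_{m-1}$ are i.i.d.\ and independent of $\mathbf Z$. Hence, given $\mathbf Z$, the blocks are independent and have their $H_0$ conditional laws. The gaps of the second phase are therefore i.i.d.\ with pdf $p_0$, and they are independent of the first phase.

(\emph{Failure Analysis}) We show that in the ideal experiment every check would pass with probability $1-o(1)$. Let $c=\EE(A_1'-A_1)^+>0$. The backlog $T_{n_0}-\tau_{n_0}$ has mean at least $c\psi\sqrt N/2$ and variance $\mathcal O(\sqrt N)$. It therefore exceeds $c\psi\sqrt N/4$ with probability $1-o(1)$.

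Put $e_a=\bar X_a-\bar A_{a-1}$. The start time of Alice's block $a$, minus the arrival time of the last packet of that block, is
\begin{equation}\label{eq:slack}
(T_{n_0}-\tau_{n_0})+\sum_{a'<a}e_{a'}+\bar A_0-\bar A_{a-1}-\bar A_a .
\end{equation}
The $e_a$ are i.i.d.\ with mean zero. The probability that $e_a\ne0$ is the total variation distance between the law of $(Z,\Xi)$ and the product of its marginals. This tends to zero by Lemma~\ref{lem:clt}.

Since $\EE\Xi^2=1$ and $\Xi$ converges to a standard normal, $\Xi^2$ is uniformly integrable as $l\to\infty$. Both $\bar X_a$ and $\bar A_{a-1}$ have the $H_0$ law of a block duration, so $e_a^2/L$ is uniformly integrable too. Thus $\EE e_a^2=o(L)$. Kolmogorov's maximal inequality shows that the sums in \eqref{eq:slack} are uniformly $o(\sqrt N)$ in probability.

Finally, for each $x>0$,
\[
(m+1)\,\PP\big(|\Xi|>x\sqrt{N/L}\big)\le\frac{(m+1)L}{x^2N}\,\EE\big[\Xi^2;\,|\Xi|>x\sqrt{N/L}\big]\to0 .
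\]
As $L=\mathcal O(N^{1/3})$, it follows that $\max_a\bar A_a=o(\sqrt N)$ in probability. So \eqref{eq:slack} is positive for every $a$ with probability $1-o(1)$.

(\emph{Covertness}) Let $F_0$ be the distribution function of $p_0$. The gaps of the first phase are i.i.d.\ with pdf $p_0\cdot\big(1+\psi N^{-1/2}(2F_0-1)\big)$, whose $\chi^2$-divergence from $p_0$ is $\psi^2/(3N)$. Their joint law is therefore within $\frac12(e^{\psi^2/3}-1)^{1/2}\le\psi$ of its $H_0$ law in total variation.

The real and ideal experiments can be coupled to agree except with probability $v_f+o(1)$. Hence the law of $(J,X)$ under $H_1$ is within $\psi+o(1)$ of the law of $(f(\mathbf Z),X)$ under $H_0$. In particular, $\TV(\PP_0,\PP_1)\le\epsilon$ for large $N$.

(\emph{Reliability}) Pass both of these laws through the queue. By \eqref{eq:goodf}, Bob's error probability is at most $0.9\delta+\psi+o(1)$, which is below $\delta$ for large $N$.
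\end{proof}

\subsection{Log-Concave Renewal Model, Converse}
In this subsection we assume \eqref{eq:lc}, so $p_0$ has an exponentially decaying tail. Probabilities refer to $H_0$ unless we say otherwise. Constants $C,C_1,C_2,\dots$ depend only on $p_0$ and $b$. We regard a function of $X$ also as a function of $T=(T_1,\dots,T_N)$.

We use one property of the queue. Let $b_s(y)=\inf_{|w|\le s}b(y+w)$, and let $\beta$ be twice the total variation of $b$. Since $b(y)-b_s(y)$ is at most the variation of $b$ on $[y-s,y+s]$, we have $\int b_s\ge1-\beta s$. Let $\mathcal C$ be a set of $n$ consecutive indices, and suppose that $|t_i-v_i|\le s$ for $i\in\mathcal C$. Then
\begin{equation}\label{eq:minor}
\prod_{i\in\mathcal C}b\big(y_i-\max\{t_i,y_{i-1}\}\big)\ \ge\ \prod_{i\in\mathcal C}b_s\big(y_i-\max\{v_i,y_{i-1}\}\big).
\end{equation}
The left side is the pdf of the departures in $\mathcal C$, given the release times $t$ and the preceding departure. The right side does not depend on $t$, and its integral is $(\int b_s)^n\ge1-\beta sn$.

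The first lemma turns a code into a labeling of innocent traffic. Divide $(0,\infty)$ into $N^3$ intervals of equal $p_0$-probability, and let $\hat X_i$ be the interval that contains $X_i$.

\begin{lem}\label{lem:label}
Let $k=k(N)\to\infty$. Suppose that $g$ is the decoder of an $(N,M,\epsilon,\delta)$-code with $\log M\ge3k$ and $\epsilon+\delta\le\eta$. Then there is a function $f$ of $\hat X$, with values in $\{1,\dots,M\}\cup\{*\}$, such that
\begin{equation}\label{eq:label}
\PP(f=j)\le e^{-k}\ \text{ for all }j\ne*,\qquad\PP(f=g(Y))\ge1-\eta-o(1).
\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal J=\{j:\PP(g(Y)=j)\le e^{-2k}\}$. At most $e^{2k}$ messages lie outside $\mathcal J$. Under $H_1$, the event $\{g(Y)=J\in\mathcal J\}$ therefore has probability at least $1-\delta-e^{-k}$. Given $X$, the departures are independent of $J$ and have the same law under both hypotheses. Since $\TV(\PP_0,\PP_1)\le\epsilon$,
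\begin{equation}\label{eq:max}
\EE\max_{j\in\mathcal J}\PP(g(Y)=j\mid X)\ge1-\eta-e^{-k}.
\end{equation}

Let $X^\circ$ be a conditionally independent copy of $X$ given $\hat X$. By \eqref{eq:minor}, the departure laws for inputs $X$ and $X^\circ$ are within $\beta N\sum_i|X_i-X_i^\circ|$ in total variation. Some gap falls in the last interval with probability at most $N^{-2}$. The other intervals have total length $\mathcal O(\log N)$. So the expected distance between the two departure laws is $\mathcal O(N^{-1}\log N)$, and \eqref{eq:max} holds with $\hat X$ in place of $X$, up to $o(1)$.

Let $f(\hat X)$ be a maximizing $j\in\mathcal J$. At most $e^k$ of its values have probability above $e^{-k}$. Replace these values by $*$. They lie in $\mathcal J$, so this lowers $\PP(f=g(Y))$ by at most $e^ke^{-2k}$.
\end{proof}

Next we reveal side information that makes the traffic exactly log-concave. Choose $x_0$ and $c_0>0$ so that $d(x)=(1-c_0|x-x_0|)^+$ has its support in the interior of the support of $q$. Let $q_1$ be the pdf proportional to $d^8$. It is log-concave, and by \eqref{eq:lc} there is an $\alpha>0$ with $\alpha(q_1+q)\le p_0$. Given $X$, draw independently for each $i$
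\[
R_i=\begin{cases}\textsf{link}&\text{with probability }\alpha q_1(X_i)/p_0(X_i),\\ \textsf{free}&\text{with probability }\alpha q(X_i)/p_0(X_i),\\ X_i&\text{otherwise.}\end{cases}
\]
Given $R=(R_1,\dots,R_N)$, the gaps are independent, and each has pdf $q_1$, has pdf $q$, or is constant. The conditional law $\PP_R$ of $T$ is a linear image of a product of log-concave laws. It therefore satisfies the Brunn--Minkowski inequality of Pr\'ekopa and Borell \cite{prekopa,borell}: for Borel sets $G,G'$ and $0<u<1$,
\begin{equation}\label{eq:bm}
\PP_R\big((1-u)G+uG'\big)\ge\PP_R(G)^{1-u}\,\PP_R(G')^u .
\end{equation}
Whatever its value, a gap is declared free with probability at least $\alpha'=\alpha/\kappa$. As a result, $R$ leaves a constant fraction of the label undetermined.

\begin{lem}\label{lem:erase}
Let $f$ be as in Lemma~\ref{lem:label}, with $k/\log N\to\infty$. With probability $1-o(1)$, the realized label $j=f(T)$ is either $*$ or satisfies $\PP_R(f=j)\le e^{-\alpha'k/2}$.
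\end{lem}

\begin{proof}
We may generate $R$ as follows. Draw a set $E$, independent of $X$, that contains each index independently with probability $\alpha'$. Declare the indices in $E$ free, and generate each other $R_i$ from $X_i$ with suitably adjusted probabilities.

Fix $j\ne*$ with $\PP(f=j)>0$. Let $\PP^j=\PP(\,\cdot\mid f=j)$ and $k_j=-\log\PP(f=j)\ge k$. Define
\[
\ell_i=\log\big(N^3\,\PP^j(\hat X_i\mid\hat X_1,\dots,\hat X_{i-1})\big),
\]
where the conditional law after a null history is taken to be uniform. On $\{f=j\}$ we have $\sum_i\ell_i=k_j$.

Given $E$, $R$, and $(X_i)_{i\notin E}$, the variable $\exp\sum_{i\in E}\ell_i$ has $\PP$-mean one. To see this, sum out the $\hat X_i$, $i\in E$, in decreasing order of $i$. Hence
\begin{equation}\label{eq:super}
\EE^j\Big[\PP_R(f=j)\exp\sum_{i\in E}\ell_i\Big]\le\frac{\EE\,\PP_R(f=j)}{\PP(f=j)}=1 .
\end{equation}
We also have the elementary inequality (derived in the Appendix)
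\begin{equation}\label{eq:elem}
x\log^2x\le(2+3\log N)(x\log x-x+1),\qquad0\le x\le N^3 .
\end{equation}
Put $x=e^{\ell_i}$ and average over a uniform $\hat X_i$ for each fixed history. This gives $\EE^j\ell_i^2\le(2+3\log N)\,\EE^j\ell_i$.

Under $\PP^j$, the set $E$ is still independent of $X$. Given $X$, the sum $\sum_{i\in E}\ell_i$ has mean $\alpha'k_j$ and variance at most $\sum_i\ell_i^2$. Its unconditional variance is thus at most $(2+3\log N)k_j$. By Chebyshev's inequality, it is at least $3\alpha'k/4$ except with probability $\mathcal O(k^{-1}\log N)$. By Markov's inequality, the bracket in \eqref{eq:super} is at most $e^{\alpha'k/4}$ except with probability $e^{-\alpha'k/4}$. Both bounds are uniform in $j$, and the lemma follows.
\end{proof}

We now define the local resampling. Split $\{1,\dots,N\}$ into consecutive \emph{clusters} $\mathcal C_1,\mathcal C_2,\dots$ by starting a new cluster at each $i\ge2$ with $R_i=\textsf{link}$. Let $n_r=|\mathcal C_r|$. Fix $\rho\in(0,1/2]$. For $i\in\mathcal C_r$, put
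\begin{equation}
V_i=T_i+\frac{\rho}{\beta n_r}\,\zeta_i ,
\end{equation}
where the $\zeta_i$ are i.i.d.\ with pdf $\cos^2(\pi x/2)$ on $[-1,1]$ and are independent of $(R,T)$.

Let $O$ consist of $R$, the values of $V$ on the odd-numbered clusters, and the values of $T$ on the even-numbered clusters. Given $R$, a cluster interacts only with its two neighbors, through the links. So the release times in different odd clusters are conditionally independent given $O$.

Let $T'$ be a conditionally independent copy of $T$ given $O$. Define $\ao(t)=\PP(f(T')=f(t)\mid R,T=t)$ if $f(t)\ne*$, and $\ao(t)=0$ otherwise. Define $\aev$ in the same way with the parities exchanged. The next lemma shows that a label Bob can decode survives this resampling.

\begin{lem}\label{lem:resample}
For every event $F\subseteq\{f\ne*\}$ determined by $(R,T)$,
\begin{equation}\label{eq:resample}
\PP\big(F,\ f=g(Y)\big)^2\le(1-\rho)\,\EE[\ao(T);F]+\rho\,\PP(F).
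\end{equation}
The same bound holds with $\aev$.
\end{lem}

\begin{proof}
Let $I$ contain each odd cluster independently with probability $\rho$. Let $O'$ consist of $O$, $I$, and the values of $T$ on the clusters in $I$. We first show that $Y$ can be generated from $O'$.

Let $w_r$ be the left side of \eqref{eq:minor} for the cluster $\mathcal C_r$ and $t=T$. Let $w_r^\circ$ be the right side for $v=V$ and $s=\rho/(\beta n_r)$, normalized to be a pdf. Then $w_r\ge(1-\rho)w_r^\circ$. Draw $Y_0$, and then draw the departures one cluster at a time, using
\begin{itemize}
\item $w_r$ for an even cluster,
\item $w_r^\circ$ for an odd cluster outside $I$,
\item $\big(w_r-(1-\rho)w_r^\circ\big)/\rho$ for a cluster in $I$.
\end{itemize}
This procedure uses only $O'$. Averaging over $I$ gives the pdf $\prod_rw_r$, so $(R,T,Y)$ has the correct joint law.

Let $\chi_j$ be the indicator of $F\cap\{f=j\}$. Since $Y$ is independent of $T$ given $O'$,
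\[
\PP\big(F,\ f=g(Y)\big)^2\le\Big(\EE\max_j\EE[\chi_j\mid O']\Big)^2\le\sum_j\EE\big(\EE[\chi_j\mid O']^2\big).
\]
Given $O$, the function $\chi_j$ depends on independent variables, one for each odd cluster. Take its orthogonal Hoeffding decomposition \cite{es}, which has one component for each set of odd clusters. Conditioning on $O'$ keeps exactly the components indexed by subsets of $I$. A fixed nonempty set lies in $I$ with probability at most $\rho$, so
\[
\EE\big(\EE[\chi_j\mid O']^2\big)\le(1-\rho)\,\EE\big(\EE[\chi_j\mid O]^2\big)+\rho\,\EE\chi_j .
\]
Finally, $\sum_j\EE\chi_j=\PP(F)$, and
\[
\sum_j\EE\big(\EE[\chi_j\mid O]^2\big)=\sum_j\EE[\chi_j(R,T)\chi_j(R,T')]\le\EE[\ao(T);F].\qedhere
\]
\end{proof}

Given $R$, let $K_t$ be the conditional law, given $T=t$, of the pair formed by all of $V$ and the values of $T'$ on the odd clusters. This law depends smoothly on every coordinate of $t$.

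\begin{lem}\label{lem:lip}
For each $R$ there is a set of \emph{regular} points such that $T$ is regular with probability $1-o(1)$ and, for all regular $t$ and $\tilde t$,
\begin{equation}\label{eq:lip}
\TV(K_t,K_{\tilde t})\le C_1\rho^{-1}N^{1/4}\,\|t-\tilde t\|_4 .
\end{equation}
\end{lem}

\begin{proof}
The law $K_t$ is a product over clusters. Let $\nu_r$ be the pdf of $V-T$ on $\mathcal C_r$. An even cluster contributes the factor $\nu_r(v-t_{\mathcal C_r})\,dv$. An odd cluster $\mathcal C_r=\{i,\dots,i'\}$ contributes $\nu_r(v-t_{\mathcal C_r})\,dv\,\Pi_r(dz\mid v,t)$, where
\[
\Pi_r(dz\mid v,t)\propto\Delta(z)^8\,\nu_r(v-z)\,m_r(dz),\qquad\Delta(z)=d(z_i-t_{i-1})\,d(t_{i'+1}-z_{i'}).
\]
The first factor of $\Delta$ is omitted for the first cluster, and the second for the last cluster. The measure $m_r$ does not depend on $t$. For $r=1$ it is the law of $T_{\mathcal C_1}$ given $R$. For $r>1$ it is Lebesgue measure for $z_i$ times the law of the gaps inside the cluster given $R$.

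For odd $r$, define
\[
\omega_r(t)=\int\nu_r(v-t_{\mathcal C_r})\int\Delta(z)^{-4}\,\Pi_r(dz\mid v,t)\,dv .
\]
Call $t$ regular if the following three conditions hold:
\begin{itemize}
\item each $\Pi_r$ has a positive normalizing constant for almost every $v$ with $\nu_r(v-t_{\mathcal C_r})>0$;
\item $\sum_rn_r^5\le CN$;
\item $\sum_{r\text{ odd}}\omega_r(t)\le4N$.
\end{itemize}
The first holds almost surely. The cluster sizes are dominated by i.i.d.\ geometric variables, so the second holds with probability $1-o(1)$ if $C$ is large enough.

For the third, note that $T'$ has law $\PP_R$, under which the links are independent with pdf $q_1$. If $x$ has pdf $q_1$, then $d(x)$ has pdf $9y^8$ on $[0,1]$, so $\EE d^{-4}=9/5$ and $\EE d^{-8}=9$. Hence, given $R$, we have $\EE\omega_r(T)\le(9/5)^2<4$ and, by Jensen's inequality, $\EE\omega_r(T)^2\le81$. By translation invariance, $\omega_r(T)$ depends only on $X_i,\dots,X_{i'+1}$. These sets of gaps are disjoint for different odd $r$. Chebyshev's inequality now gives the third condition with probability $1-\mathcal O(1/N)$.

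Let $t$ and $\tilde t$ be regular, put $h=t-\tilde t$, and mark the objects that belong to $\tilde t$ with a tilde. Abbreviate $\nu_r(v-t_{\mathcal C_r})$ to $\nu_r$. Subadditivity gives
\begin{equation}\label{eq:split}
\hel^2(K_t,K_{\tilde t})\le\sum_r\hel^2(\nu_r,\tilde\nu_r)+\sum_{r\text{ odd}}\int\sqrt{\nu_r\tilde\nu_r}\;\hel^2(\Pi_r,\tilde\Pi_r)\,dv .
\end{equation}
The square root of the pdf of $\zeta_i$ has a derivative with squared $L^2$ norm $\pi^2/4$. The first sum is therefore at most
\[
\frac{\pi^2\beta^2}{8\rho^2}\sum_rn_r^2\sum_{n\in\mathcal C_r}h_n^2\le\frac{\pi^2\beta^2}{8\rho^2}\Big(\sum_rn_r^5\Big)^{1/2}\|h\|_4^2\le C\rho^{-2}\sqrt N\,\|h\|_4^2 .
\]

For the second sum, put $\bar h_r=c_0(|h_{i-1}|+|h_{i'+1}|)$, with $h_0=h_{N+1}=0$. Then $|\Delta-\tilde\Delta|\le\bar h_r$, so
\[
(\Delta^4-\tilde\Delta^4)^2\le16\,\bar h_r^2\,(\Delta^6+\tilde\Delta^6).
\]
Nonzero vectors $x,y$ in a normed space satisfy $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\max\{\|x\|,\|y\|\}$. Apply this to $\Delta^4$ and $\tilde\Delta^4$ in $L^2(\nu_r(v-z)\,m_r(dz))$ to get
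\[
\hel^2(\Pi_r,\tilde\Pi_r)\le32\,\bar h_r^2\Big(\int\Delta^{-2}\,d\Pi_r+\int\tilde\Delta^{-2}\,d\tilde\Pi_r\Big).
\]
By the Cauchy--Schwarz and Jensen inequalities, $\int\sqrt{\nu_r\tilde\nu_r}\int\Delta^{-2}\,d\Pi_r\,dv\le\omega_r(t)^{1/2}$, and likewise for $\tilde t$. The second sum in \eqref{eq:split} is thus at most
\[
32\sum_{r\text{ odd}}\bar h_r^2\big(\omega_r(t)^{1/2}+\omega_r(\tilde t)^{1/2}\big)\le128\sqrt N\Big(\sum_{r\text{ odd}}\bar h_r^4\Big)^{1/2}\le C\sqrt N\,\|h\|_4^2 .
\]
The last step holds because each coordinate of $h$ appears in at most two of the $\bar h_r$. The bound $\TV^2\le2\hel^2$ completes the proof.
\end{proof}

\begin{thm}\label{thm:conv}
Consider the model of Section~\ref{sec:model} with condition \eqref{eq:lc}. If $\epsilon+\delta<1$, then
\begin{equation}\label{eq:strong}
\limsup_{N\to\infty}N^{-2/3}\log M^*(N,\epsilon,\delta)<\infty .
\end{equation}
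If $\epsilon+\delta\le1/2$, this limit superior is at most $C(\epsilon+\delta)^{2/3}$, where $C$ depends only on $p_0$ and $b$. Both bounds hold even if Alice may choose her release times without regard to Jack's arrivals.
\end{thm}

\begin{proof}
\emph{(Converse)} Fix $\eta$ with $\epsilon+\delta\le\eta<1$, fix $\Lambda>0$, and put $k=\Lambda N^{2/3}$. Suppose that codes with $\log M\ge3k$ exist for infinitely many $N$. We take limits along these $N$ and bound $\Lambda$. Let $f$ be the labeling of Lemma~\ref{lem:label}.

(\emph{Stable Points}) Obtain $T''$ from $T'$ by resampling the even clusters, given $R$, the values of $V$ on the even clusters, and the values of $T'$ on the odd clusters. Recall that $T'=T$ on the even clusters, and that the noise $\zeta$ on those clusters was not used to draw $T'$. So, given $R$, the sequence $T,T',T''$ is a Markov chain, and $(T,T')$ is exchangeable.

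Put $\Psi_j(t)=\PP(f(T'')=j\mid R,T=t)$ for $j\ne*$, and put $\Psi_*=0$. Conditioning on $(R,T')$ gives
\begin{equation}\label{eq:two}
\EE\,\Psi_{f(T)}(T)\ge\PP\big(f(T)=f(T')=f(T'')\ne*\big)=\EE[\ao(T)\aev(T)].
\end{equation}
Since $T''$ is generated from $R$ and the pair whose law is $K_t$,
\begin{equation}\label{eq:psi}
\sum_j\Psi_j(t)\le1,\qquad|\Psi_j(t)-\Psi_j(\tilde t)|\le\TV(K_t,K_{\tilde t}).
\end{equation}
Call $t$ \emph{stable} if $\Psi_{f(t)}(t)\ge\theta$. We now choose positive $\rho$, $\theta$, and $p$, depending only on $\eta$, so that $T$ is stable with probability at least $p-o(1)$.

If $\eta\le1/64$, take $\rho=1/2$. Lemma~\ref{lem:resample} with $F=\{f\ne*\}$ gives $\EE\ao\ge2(1-\eta)^2-1-o(1)\ge1-4\eta-o(1)$, and likewise for $\aev$. So \eqref{eq:two} is at least $1-8\eta-o(1)$. By Markov's inequality we may take
\begin{equation}\label{eq:small}
\rho=1/2,\qquad\theta=3/4,\qquad p=1-32\eta .
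\end{equation}

If $\eta>1/64$, put $\gamma=(1-\eta)/3$ and $\rho=\gamma^3/8$. By \eqref{eq:label}, for large $N$ the event $F_1=\{\PP(f=g(Y)\mid R,T)\ge\gamma\}$ has probability at least $\gamma$. Lemma~\ref{lem:resample} with $F=F_1\cap\{\ao\le\rho\}$ gives $\gamma^2\PP(F)^2\le2\rho\,\PP(F)$, so $\PP(F)\le\gamma/4$. The same holds for $\aev$. Hence both $\ao$ and $\aev$ exceed $\rho$ with probability at least $\gamma/2$, and \eqref{eq:two} is at least $\rho^2\gamma/2$. We may take $\theta=p=\rho^2\gamma/4$.

(\emph{Convex Cells}) Let $L$ be a positive integer, chosen below, with $N/L\to\infty$. Define
\[
B_a(t)=\Big\lfloor\frac{t_{aL}-aL/\lambda}{\sqrt L}\Big\rfloor,\qquad0\le a\le N/L .
\]
The sets on which $B(t)=(B_a(t))_a$ is constant are disjoint and convex. We call them cells. The center of the cell $B$ is the point $c(B)$ with coordinates $c_i(B)=i/\lambda+\sqrt L\,B_{\lfloor i/L\rfloor}$. With probability $1-o(1)$, the point $t=T$ satisfies (derived in the Appendix)
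\begin{equation}\label{eq:typ}
\|t-c(B(t))\|_4\le C_2N^{1/4}\sqrt L,\qquad\sum_{a\ge1}|B_a(t)-B_{a-1}(t)|\le C_2N/L .
\end{equation}
Since $B_0=0$, the number of cells that satisfy the second bound is at most
\[
e^{C_2N/L}\Big(\sum_{n\in\mathbb Z}e^{-|n|}\Big)^{N/L}\le e^{(C_2+1)N/L}.
\]
Choose $L=\lceil8(C_2+1)N/(\alpha'k)\rceil$, so that this number is at most $e^{\alpha'k/8}$.

Fix $R$. Let $\mathcal G$ be the set of points $t$ that are stable and regular, satisfy \eqref{eq:typ}, and have $\PP_R(f=f(t))\le e^{-\alpha'k/2}$. By Lemmas~\ref{lem:erase} and~\ref{lem:lip},
\begin{equation}\label{eq:goodmass}
\EE\,\PP_R(\mathcal G)\ge p-o(1).
\end{equation}
Let $\mathcal G_B$ be the part of $\mathcal G$ in cell $B$, and let $\mathcal G_{B,j}$ be the part of $\mathcal G_B$ with label $j$. Discard the cells with $\PP_R(\mathcal G_B)<e^{-\alpha'k/4}$. This removes mass at most $e^{-\alpha'k/8}$ from $\mathcal G$.

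(\emph{Expansion}) Put
\[
u=\frac{\theta\rho}{16\,C_1C_2\sqrt{NL}},
\]
which is below $1/2$ for large $N$. For each remaining cell and each label, let $\mathcal G^+_{B,j}=(1-u)\mathcal G_{B,j}+u\,\mathcal G_B$. By \eqref{eq:bm},
\begin{equation}\label{eq:grow}
\PP_R(\mathcal G^+_{B,j})\ge\PP_R(\mathcal G_{B,j})^{1-u}\,\PP_R(\mathcal G_B)^u\ge e^{u\alpha'k/4}\,\PP_R(\mathcal G_{B,j}).
\end{equation}

We claim that no point lies in more than $D=\lfloor4/(3\theta)\rfloor$ of these sets. By convexity, $\mathcal G^+_{B,j}$ lies in the cell $B$, so it is enough to consider one cell. Suppose that
\[
(1-u)t^1+us^1=\dots=(1-u)t^n+us^n,
\]
where all $t^a$ and $s^a$ lie in $\mathcal G_B$ and the labels $f(t^a)$ are distinct. By \eqref{eq:typ},
\[
\|t^a-t^1\|_4=\frac u{1-u}\|s^a-s^1\|_4\le4uC_2N^{1/4}\sqrt L .
\]
Then \eqref{eq:lip} gives $\TV(K_{t^a},K_{t^1})\le\theta/4$. By stability and \eqref{eq:psi}, $1\ge\sum_a\Psi_{f(t^a)}(t^1)\ge3n\theta/4$. This proves the claim.

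Sum \eqref{eq:grow} over $B$ and $j$, and average over $R$. The claim and \eqref{eq:goodmass} give
\[
e^{u\alpha'k/4}\,\big(p-o(1)\big)\le D .
\]
By the choices of $k$, $L$, and $u$, the exponent converges to $\theta\rho\Lambda^{3/2}/C_3$ for a constant $C_3$. Therefore
\begin{equation}\label{eq:final}
\Lambda^{3/2}\le\frac{C_3}{\theta\rho}\log\frac Dp .
\end{equation}
The right side is finite, which proves \eqref{eq:strong}.

If $\epsilon+\delta\le1/64$, take $\eta=\epsilon+\delta$. Then \eqref{eq:small} gives $D=1$ and $\log(1/p)\le64\eta$, so $\Lambda\le C\eta^{2/3}$. If $1/64<\epsilon+\delta\le1/2$, use \eqref{eq:final} with $\eta=1/2$ and enlarge $C$. The argument never used causality or the constraint $T_i\ge\tau_i$.
\end{proof}

\begin{cor}
Consider the model of Section~\ref{sec:model} with condition \eqref{eq:lc}.
\begin{enumerate}
\item For fixed $\epsilon,\delta>0$ with $\epsilon+\delta<1$, we have $\log M^*(N,\epsilon,\delta)=\Theta(N^{2/3})$.
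\item There are constants $c,C>0$, depending only on $p_0$ and $b$, such that for fixed $0<\epsilon\le\delta\le1/4$ and all large $N$,
\[
c\,(\delta N)^{2/3}\le\log M^*(N,\epsilon,\delta)\le C\,(\delta N)^{2/3}.
\]
\item There are $(N,M_N,\epsilon_N,\delta_N)$-codes with $\epsilon_N,\delta_N\to0$ if and only if $\log M_N=o(N^{2/3})$.
\end{enumerate}
\end{cor}

\begin{proof}
The first two statements combine Theorems~\ref{thm:ach} and~\ref{thm:conv}. For the third, apply both theorems with $\epsilon=\delta=1/n$. Necessity follows by letting $n\to\infty$. Sufficiency follows by letting $n$ grow slowly enough with $N$.
\end{proof}

\section{Discussion}\label{sec:disc}
Condition \eqref{eq:lc} holds for the exponential, uniform, and Rayleigh pdfs, and for gamma and Weibull pdfs with shape at least one. It also holds for every finite mixture of Erlang pdfs, since such a mixture is within constant factors of $x^a(1+x)^{a'}e^{-sx}$ for some $a,a'\ge0$ and $s>0$. We have not proved a converse for all pdfs of finite variance, and neither theorem covers infinite variance. The use of \eqref{eq:bm} to expand small sets is familiar from isoperimetry for log-concave measures \cite{bobkov}. Lemmas~\ref{lem:erase}--\ref{lem:lip} are what make it applicable to a queue.

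Theorem~\ref{thm:ach} needs no smoothness of $p_0$. In particular it covers the uniform pdf, for which the time scaling of \cite{renewal} is detectable. Its proof uses the queue only through \eqref{eq:gamma}. It therefore applies to any lossless, order-preserving network whose packet delays satisfy \eqref{eq:gamma} under $H_0$. Bob uses only inter-departure times and packet indices, so his clock may have an arbitrary offset.

A short shared secret lets Bob recognize that Alice has transmitted. If she places $n$ secret uniform bits inside the message, it remains uniform for Willie, and under $H_0$ Bob's output contains those bits with probability $2^{-n}$. A key of fixed length $n$ does not affect \eqref{eq:strong}. In Lemma~\ref{lem:label}, take $\mathcal J$ to be the intersection of the sets for the $2^n$ decoders. One of these decoders then satisfies \eqref{eq:label} with $2^{-n}(1-\eta)$ in place of $1-\eta$, and the rest of the proof is unchanged.

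The codebook is obtained by a probabilistic argument, and we do not give efficient encoding or decoding algorithms. The exact constant in front of $N^{2/3}$ also remains open.

\section{Conclusion}\label{sec:concl}
Covert timing on a renewal packet channel does not require a secret key, even when the warden sees the release times exactly and the receiver sits behind a queue. We considered uniform messages and service densities with bounded variation and an exponential moment. For any inter-arrival density with finite variance, Alice can send on the order of $N^{2/3}$ bits in $N$ packets at any fixed positive levels of covertness and reliability. When that density is within constant factors of a log-concave one, no code with $\epsilon+\delta$ bounded below one achieves a larger order.

\appendix

\paragraph{Proof of Lemma~\ref{lem:gamma}}
Since $\EE(S_1-X_1)<0$ and $S_1$ has an exponential moment, there is an $s>0$ with $\varrho=\EE e^{s(S_1-X_1)}<1$. The equilibrium sojourn time is distributed as an independent service time plus $\sup_{n\ge0}\sum_{i\le n}(S_i-X_i)$. Hence $\EE e^{sW_0}\le\EE e^{sS_1}\sum_{n\ge0}\varrho^n<\infty$.

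Run a second recursion $W'_i$ with the same gaps and service times, started from an independent copy $W_0'$ of $W_0$. Then $W_n'$ is independent of $W_0$, so
\[
\operatorname{Cov}(W_0,W_n)=\EE\big[(W_0-\EE W_0)(W_n-W_n')\big].
\]
Also $|W_n-W_n'|\le|W_0-W_0'|$. The two recursions coincide once the larger one finds the server idle. Thus $W_n\ne W_n'$ implies $\max\{W_0,W_0'\}+\sum_{i\le n}(S_i-X_i)>0$, an event of probability at most $2\varrho^n\,\EE e^{sW_0}$. By the Cauchy--Schwarz inequality, the covariances decay exponentially. Finally, $\sum_ic_iW_i$ has mean zero, and \eqref{eq:gamma} follows from $|c_ic_j|\le(c_i^2+c_j^2)/2$.

\paragraph{Proof of Lemma~\ref{lem:clt}}
By \eqref{eq:phi}, $Z$ and $\Xi$ are uncorrelated linear forms in the centered gaps, each with variance one. Their coefficients are $\mathcal O(l^{-1/2})$. The Lindeberg theorem gives weak convergence to the stated limit.

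Let $P_+$ and $P_-$ be the standardized sums of the gaps with $l<i\le2l$ and with $4l<i\le5l$, where $\phi_i=l$ and $\phi_i=-l$ respectively. Prokhorov's theorem \cite{prokhorov} states that standardized sums of i.i.d.\ variables with a density and finite variance converge to the standard normal law in total variation. It applies to the independent variables $P_+$ and $P_-$.

The contribution of these gaps to $(Z,\Xi)$ is
\[
\Big(\frac{l^{3/2}}{\|\phi\|_2}(P_+-P_-),\ \frac{P_++P_-}{\sqrt6}\Big).
\]
Since $\|\phi\|_2^2/l^3\to10/3$, it converges in total variation to a nondegenerate Gaussian vector. The contribution of the other gaps is independent of it and converges weakly, again by the Lindeberg theorem. Convolving a weakly convergent sequence with a fixed Gaussian pdf gives pointwise convergence of pdfs, and hence convergence in total variation by Scheff\'e's lemma. So $(Z,\Xi)$ converges in total variation.

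\paragraph{Proof of \eqref{eq:elem}}
The case $x=0$ is clear. For $x=e^{-y}$ with $y\ge0$, the inequality $x\log^2x\le2(x\log x-x+1)$ reads $y^2/2\le e^y-1-y$. For $x=e^y$ with $0\le y\le3\log N$, the inequality $x\log^2x\le(2+y)(x\log x-x+1)$ reads $(2-y)e^y\le2+y$. The two sides of the latter agree at $y=0$, and the derivative of the left side is $(1-y)e^y\le1$.

\paragraph{Proof of \eqref{eq:typ}}
Extend the i.i.d.\ gaps beyond $N$, and put $\Sigma_{a,n}=T_{aL+n}-T_{aL}-n/\lambda$. For $0\le n<L$, coordinate $aL+n$ of $T-c(B(T))$ has absolute value at most $|\Sigma_{a,n}|+\sqrt L$. Hence
\[
\|T-c(B(T))\|_4^4\le\sum_{0\le a\le N/L}\ \sum_{0\le n<L}\big(|\Sigma_{a,n}|+\sqrt L\big)^4 .
\]
The inner sums are i.i.d. Since $p_0$ has a finite eighth moment, $\EE\Sigma_{a,n}^8\le Cn^4$. So each inner sum has mean at most $CL^3$ and second moment at most $CL^6$. By Chebyshev's inequality, the double sum is at most $C_2^4NL^2$ with probability $1-\mathcal O(L/N)$, for a constant $C_2$ that does not depend on $L$.

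Similarly, $|B_{a+1}(T)-B_a(T)|\le1+|\Sigma_{a,L}|/\sqrt L$. These upper bounds are i.i.d.\ with second moment at most $(1+\sigma)^2$. Chebyshev's inequality gives the second part of \eqref{eq:typ}, after enlarging $C_2$ if necessary.

\end{document}
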